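\documentclass[preprint,sort&compress,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\Proof{\noindent{\bf Proof.}~}
\def\qed{\hfill$\square$\smallskip}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\ii{\mathrm i}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Fastest Subexponential Growth of the Second Moment of Linear Stochastic Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $N$-dimensional linear stochastic differential equation with constant coefficients and one discrete delay. This paper asks how fast its second moment (the covariance matrix) can grow if the growth is subexponential for every initial function. First, we show that, for fixed $\theta>0$, a characteristic root with at most $N^{1+\theta}$ roots to its right has multiplicity at most $(\sqrt\theta+o(1))N^{3/2}\sqrt{\log N}$. Next, we prove that the second moment grows at most polynomially, and that for additive noise the largest possible exponent is asymptotic to $2N^{3/2}\sqrt{\log N}$. When multiplicative noise is allowed, we obtain the same order, with a constant between $2$ and $4$. This order is reached only by equations with exponentially unstable drift. For exponentially stable drift and general noise, the largest exponent is $2N-1$.
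\end{abstract}

\end{frontmatter}

\section{Introduction}

The second moment of a linear stochastic delay differential equation is usually either bounded or exponentially growing. Much less is known about the equations that lie between these two classes.

We consider the It\^o equation
\begin{equation}\label{sdde}
dx(t)=[Ax(t)+Bx(t-1)]\,dt+\sum_{k=1}^K[\mu^k+\sigma^kx(t)+\eta^kx(t-1)]\,dW_k
\end{equation}
with a deterministic initial function $\phi\in C([-1,0],\R^N)$. Here $A,B,\sigma^k,\eta^k$ are real $N\times N$ matrices, $\mu^k\in\R^N$, and the $W_k$ are independent Wiener processes. The noise is \emph{additive} if all $\sigma^k$ and $\eta^k$ vanish. As in Wang, Li and Lei \cite{WLL}, the \emph{second moment} $M(t)$ is the covariance matrix of $x(t)$, and $\alpha_0$ is the largest real part of a zero of $\det(\lambda I-A-Be^{-\lambda})$.

Scalar equations were analysed in \cite{AMR,LeiM}. For systems, Wang, Li and Lei \cite{WLL} constructed a characteristic function for the boundedness of $M$. They left two critical cases open: $\alpha_0=0$, and a stable drift with critical noise. Stability boundaries are computed in \cite{ID}. Polynomial factors in the asymptotics of a given equation are described in \cite{AD} for state-independent noise, and in \cite{AT} for a drift without delay. The degrees of these factors are orders of poles, and these works do not determine how large they can be.

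This paper asks the following question: \emph{if the second moment of \eqref{sdde} does not grow exponentially, how fast can it grow?} Without delay and with additive noise, the answer is $t^{2N-1}$. With a delay, a characteristic root can have multiplicity of order $N^2$, and the P\'olya--Szeg\H{o} bound \cite{PS} gives only $O(t^{N^2+3N-1})$ for additive noise. In the other direction, the multiplicity-induced-dominancy theorem \cite{MBN,BMN} provides rightmost roots of multiplicity $2N$, and hence the rate $t^{4N-1}$. See also \cite{Fueyo} for scalar equations with two delays. We know of no better published bounds.

We prove that, for additive noise, the largest exponent is
\[
(2+o(1))\Lambda_N,\qquad \Lambda_N:=N^{3/2}\sqrt{\log N}.
\]
For general noise it lies between $(2-o(1))\Lambda_N$ and $(4+o(1))\Lambda_N$; in that case we do not determine the constant. The extremal equations belong to neither critical case of \cite{WLL}. Their mean can grow exponentially, but the noise excites none of the unstable modes. This degeneracy is akin to the one set aside by Assumption H of \cite{WLL}.

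The constant has a simple origin. At most $N^2$ unstable modes can be cancelled in a reduced transfer function, and $N^2/3$ of them can actually be hidden from the noise. This allowance turns the multiplicity problem into an electrostatic one, for a row of $N$ discs of radius about $1/N$ centred at consecutive integers. In equilibrium the end disc carries the fraction $(N\log N)^{-1/2}$ of the total charge. The charge of the end disc corresponds to the dimension $N$, and the total charge corresponds to the multiplicity.

Several tools are borrowed. Bounding a multiplicity by a test polynomial follows Borwein, Erd\'elyi and K\'os \cite{BEK}. The realization in Lemma \ref{Lem-real} is an elementary form of the classical construction of determinantal representations of plane curves \cite{Beau}. Section 4.2 uses a Perron--Frobenius argument in the spirit of \cite{EH}, and Appendix B starts from the Hermite--Biehler inequality \cite{Levin}.

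Section 2 collects preliminaries. Section 3 relates the multiplicity of a root to the number of roots on its right (Theorem \ref{Thm-mult}). Section 4 proves the main result (Theorem \ref{Thm-main}). Section 5 shows that for $N=2$ and additive noise the largest exponent is exactly $9$. Two lemmas are proved in the appendices.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or a matrix. Zeros are counted with multiplicity. The letters $c$ and $C$ denote positive constants that may change from line to line. For a polynomial $P$ we put $\|P\|_L=\max_{|\lambda|\le L}|P(\lambda)|$, so that $|P(\lambda)|\le\|P\|_L|\lambda/L|^{\deg P}$ for $|\lambda|\ge L$.

Let $X$ be the fundamental matrix of $x'(t)=Ax(t)+Bx(t-1)$, with $X(0)=I$ and $X(t)=0$ for $t<0$. Its Laplace transform is $\Delta(\lambda)^{-1}$, where $\Delta(\lambda)=\lambda I-A-Be^{-\lambda}$. We use two standard formulas \cite{Hale}. The solution with initial function $\phi$ is
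\begin{equation}\label{xphi}
x_\phi(t)=X(t)\phi(0)+\int_{-1}^0X(t-1-u)B\phi(u)\,du,\qquad t\ge0,
\end{equation}
and, with a finite sum over the poles,
\begin{equation}\label{res}
X(t)=\sum_{\Re\lambda\ge0}\operatorname{Res}\big(e^{\lambda t}\Delta(\lambda)^{-1}\big)+O(e^{-ct}).
\end{equation}

Let $\cP_n$ be the space of real polynomials $f(\lambda,z)$ of total degree at most $n$, and put $f^\flat(\lambda)=f(\lambda,e^{-\lambda})$. The map $f\mapsto f^\flat$ is injective. It maps $\cP_n$ onto the solution space of a linear differential equation with constant coefficients, of order $\dim\cP_n=\binom{n+2}2$. Hence the first $\binom{n+2}2$ Taylor coefficients of $f^\flat$ at $0$ can be prescribed arbitrarily.

A real or complex polynomial $F(\lambda,z)$ is \emph{retarded of degree $N$} if it has total degree $N$ and contains the monomial $\lambda^N$. We use the same words for
\begin{equation}\label{h}
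h(\lambda)=F^\flat(\lambda)=\sum_{j=0}^NP_j(\lambda)e^{-j\lambda}.
\end{equation}
In every right half-plane, $h(\lambda)/\lambda^N$ has a nonzero limit as $|\lambda|\to\infty$. The polynomial $\det(\lambda I-A-zB)$ is retarded of degree $N$. Every factor of a retarded polynomial is retarded, because the total degree and the degree in $\lambda$ are both additive.

\begin{theorem}[{\cite[Part Three, Problem 206.2]{PS}}]\label{Thm-PS}
Let $h=\sum_{j=0}^JP_je^{-j\lambda}$ be nonzero, with polynomial coefficients, and let $D=\sum_{P_j\ne0}(\deg P_j+1)$. Then $h$ has at most $D-1+J(y_2-y_1)/(2\pi)$ zeros in the strip $y_1\le\Im\lambda\le y_2$.
\end{theorem}

The next lemma contains the electrostatics. The same polynomial will serve for both the upper and the lower bound. The proof is given in Appendix A.

\begin{lemma}\label{Lem-omega}
Fix $a,\tau>0$, and put $\eps=N^{-\tau}$ and $\mathcal C_j=\{t\in\C:|t-j|=\eps\}$. For all large $N$ there are an integer $J\le aN$ with $J\sim aN$ and a polynomial $\omega(t)=\omega_0\prod_{j=0}^J(t-j)^{d_j}$, $\omega_0>0$, with the following properties.
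\begin{enumerate}
\item[\textnormal{(i)}] $0\le d_j\le d_0=J$, $\ \deg\omega\sim a^{3/2}\sqrt\tau\,\Lambda_N$, and $\sum_jd_j^2=O(N^2\log^2N)$.
\item[\textnormal{(ii)}] $\log|\omega|=o(N)$ uniformly on $\mathcal C_0,\dots,\mathcal C_J$, and $\log|\omega|=J\log2+o(N)$ on $|t|=2\eps$.
\item[\textnormal{(iii)}] For fixed $\delta\in(0,1)$ and $\rho>0$ there is an integer $T\in[1,N^\delta]$ such that $\log|\omega|\le o(N)$ on $|t-T|\le\rho$.
\end{enumerate}
\end{lemma}

\section{Multiplicity of characteristic roots}

For $\theta>0$, consider all retarded $h$ of degree $N$, with complex coefficients, and all zeros $\lambda_0$ of $h$ such that $h$ has at most $N^{1+\theta}$ zeros in $\Re\lambda>\Re\lambda_0$. Let $m_\theta(N)$ be the largest multiplicity of such a zero. It is finite by Theorem \ref{Thm-PS}.

\begin{theorem}\label{Thm-mult}
Let $\theta>0$ be fixed and $N\to\infty$.
\begin{enumerate}
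\item[\textnormal{(i)}] $m_\theta(N)\le(\sqrt\theta+o(1))\Lambda_N$.
\item[\textnormal{(ii)}] If $\theta\ge1$, there is a real retarded $h$ of degree $N$ that vanishes at $0$ to order at least $(\sqrt\theta-o(1))\Lambda_N$ and has at most $N^{1+\theta}/3$ zeros in $\Re\lambda\ge0$.
\end{enumerate}
In particular, $m_\theta(N)\sim\sqrt\theta\,\Lambda_N$ for $\theta\ge1$.
\end{theorem}

The hypothesis on the zeros enters through the following estimate, proved in Appendix B.

\begin{lemma}\label{Lem-coef}
Fix $\tau>\theta>0$ and let $L=\lceil N^{1+\tau}\rceil$. If $N$ is large and the retarded function \eqref{h} has at most $N^{1+\theta}$ zeros in $\Re\lambda>0$, then
\[
\|P_j\|_L\le C^NL^{4j}\|P_0\|_L,\qquad 0\le j\le N,
\]
with an absolute constant $C$. The threshold for $N$ depends only on $\tau$ and $\theta$.
\end{lemma}

\subsection{The upper bound}

\noindent\textit{Proof of Theorem \ref{Thm-mult} (i).}
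Translations preserve the class of retarded functions, so let $\lambda_0=0$, with multiplicity $m$. Fix $\tau>\theta$ and $\delta>0$. Take $L$ from Lemma \ref{Lem-coef}, and $\eps,J,\omega$ from Lemma \ref{Lem-omega} with $a=1+\delta$. Normalize $\|P_0\|_L=1$ and write $P_j(-\lambda)=\sum_ic_{ji}(\lambda/L)^i$. Then $|c_{ji}|\le C^NL^{4j}$, and $|c_{0l}|\ge1/(N+1)$ for some $l\le N$. The functional
\[
\mathcal Tq=\sum_{j=0}^N\sum_{i=0}^Nc_{ji}L^{-i}q^{(i)}(j)
\]
sends $t\mapsto e^{-\lambda t}$ to $h(\lambda)$. It therefore annihilates all polynomials of degree less than $m$. We construct a polynomial that it does not annihilate.

Put $u=\lceil8J\log L\rceil$ and
\[
R(t)=(t/\eps)^{-J}\omega(t)\Big(1-\frac t{2J}\Big)^u .
\]
This polynomial has no zero in $|t|\le\eps$, and $|1/R|\le e^{o(N)}$ on $\mathcal C_0$. Let $Q$ be the Taylor polynomial of $1/R$ at $0$ of order $N-l$. Cauchy's estimates give $|Q(t)|\le e^{o(N)}|t/\eps|^{N-l}$ for $|t|\ge\eps$. Define
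\[
q(t)=(t/\eps)^lQ(t)R(t)=(t/\eps)^l+O(t^{N+1}).
\]
Since $N\le\eps L\le N+1$, the contribution of $j=0$ to $\mathcal Tq$ has modulus
\[
|c_{0l}|\,l!\,(\eps L)^{-l}\ge e^{-N-1}/(N+1).
\]
On $\mathcal C_j$, $1\le j\le N$, we have $|1-t/(2J)|^u\le e^{-u(j-\eps)/(2J)}\le CL^{-4j}$, and so
\[
|q(t)|\le e^{o(N)}L^{-4j}|t/\eps|^{N-J}\le e^{o(N)}L^{-4j}(2\eps)^{J-N}.
\]
Moreover, $L^{-i}|q^{(i)}(j)|\le i!\,N^{-i}\max_{\mathcal C_j}|q|\le\max_{\mathcal C_j}|q|$ for $i\le N$. The terms with $j\ge1$ thus contribute at most $N^{-\tau\delta N+o(N)}$. Hence $\mathcal Tq\ne0$ for large $N$, and
\[
m\le\deg q\le\deg\omega+u=\big((1+\delta)^{3/2}\sqrt\tau+o(1)\big)\Lambda_N .
\]
All estimates are uniform in $h$. Let $\delta\to0$ and $\tau\to\theta$.
\qed

\subsection{The lower bound}

We start from a function with two terms, whose unstable zeros are easy to count. Hermite interpolation then creates the multiple zero by a correction that is negligible on most of the imaginary axis.

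\smallskip
\noindent\textit{Proof of Theorem \ref{Thm-mult} (ii).}
Fix $\delta\in(0,1/4)$, and put $\tau_1=\theta-2\delta$ and $\tau=(1-\delta-\delta^2)\tau_1$. Fix $\rho\in\frac12+\mathbb N$ with $\rho^\delta\ge e^3$. Take $\eps,J,\omega,T$ from Lemma \ref{Lem-omega} with $a=1-\delta$. Let $L=N^{1+\tau}$, and choose $L_1\in2\pi\mathbb Z$ with $L_1\sim N^{1+\tau_1}$. Choose an integer $b=\delta N+O(1)$ such that $4$ divides $N-b$. The functional
\[
\mathcal Df=N^{-b}(-1)^bf^{(b)}(T)+N^{-b}L_1^{b-N}(-1)^Nf^{(N)}(0)
\]
sends $f_\lambda(t)=e^{-\lambda t}$ to
\[
h_0(\lambda)=(\lambda/N)^b\big(e^{-T\lambda}+(\lambda/L_1)^{N-b}\big).
\]

\emph{Step 1: the interpolation operator.}
We first remove the nodes that could make the total degree exceed $N$. Let $\mathcal B=\{j>\delta N:d_j>\delta N\}$ and $\nu=\sum_{j\in\mathcal B}d_j$. Lemma \ref{Lem-omega} (i) gives $\nu=O(N\log^2N)$, and
\begin{equation}\label{deg}
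d_j+j\le N\qquad(j\notin\mathcal B).
\end{equation}
Put $u=\lceil2\nu/\delta\rceil$ and
\[
r(t)=\Big(1-\frac t{2J}\Big)^u\prod_{j\in\mathcal B}\Big(1-\frac tj\Big)^{d_j},\qquad \Omega=\frac\omega r,\qquad m=\deg\omega-\deg r .
\]
Then $m\sim(1-\delta)^{3/2}\sqrt\tau\,\Lambda_N$. On $\mathcal C_j$,
\[
\log|r|\le-\frac{u(j-\eps)}{2J}+\frac{\nu(j+\eps)}{\delta N}\le C .
\]
In the disc $|s|\le2N^\delta$ we have $\log|r(s)|=O(N^\delta\log^2N)=o(N)$.

For an entire function $f$, let $\mathcal Hf$ be $\Omega$ times the sum of the principal parts of $f/\Omega$ at $0,\dots,J$. This function is holomorphic in $|s|\le2N^\delta$. Outside the circles $\mathcal C_j$ it is given by
\[
\mathcal Hf(s)=\sum_{j=0}^J\frac{\Omega(s)}{2\pi\ii}\oint_{\mathcal C_j}\frac{f(t)\,dt}{\Omega(t)(s-t)} .
\]
If $f$ is a polynomial of degree less than $m$, then $f/\Omega$ vanishes at infinity, so $\mathcal Hf=f$.

For $f=f_\lambda$, the $j$th term has the form $e^{-j\lambda}\psi_j(\lambda,s)$. Here $\psi_j$ is a polynomial in $\lambda$ of degree less than $d_j$, and $\psi_j=0$ for $j\in\mathcal B$. If $|\lambda|\le L$, $|s|\le2N^\delta$ and $\operatorname{dist}(s,\mathbb Z)\ge2\eps$, the integral gives
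\begin{equation}\label{psi}
|\psi_j(\lambda,s)|\le e^{N+o(N)}|\omega(s)| .
\end{equation}

\emph{Step 2: the function $h$.}
Define
\[
h(\lambda)=\mathcal D(f_\lambda-\mathcal Hf_\lambda)=h_0(\lambda)-\sum_{j=0}^Jp_j(\lambda)e^{-j\lambda},\qquad p_j(\lambda)=\mathcal D\psi_j(\lambda,\cdot).
\]
By \eqref{deg} and $b+T\le N$, this function is real and retarded of degree $N$. The functional $\mathcal D(1-\mathcal H)$ is a finite combination of derivatives at integers, and it annihilates polynomials of degree less than $m$. Hence $h$ vanishes at $0$ to order at least $m$.

Apply Cauchy's estimates on $|s-T|=\rho$ and on $|s|=2\eps$. By \eqref{psi} and Lemma \ref{Lem-omega} (ii), (iii),
\[
\|p_j\|_L\le e^{N+o(N)}\big(\rho^{-b}+N^{-b}L_1^{b-N}L^N\big).
\]
The first term in parentheses is at most $Ce^{-3N}$, and the second equals $N^{-\delta^2\tau_1N+o(N)}$. Thus $\|p_j\|_L\le e^{-N}$ for large $N$.

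\emph{Step 3: comparison on the imaginary axis.}
For $y\ge N$ put
\[
w(y)=(y/L_1)^{N-b},\qquad U(y)=(y/N)^b\max(1,w(y)).
\]
We claim that $\max(1,y/L)^J\le U(y)$. This is clear for $y\le L$. It holds at $y=L_1$ because
\[
(1-\delta)(\tau_1-\tau)=\delta(1-\delta^2)\tau_1<\delta\tau_1 .
\]
It follows on $[L,L_1]$ because both sides are powers of $y$ there, up to constants, and beyond $L_1$ because $J\le N$. Consequently
\[
|h(\ii y)-h_0(\ii y)|\le(J+1)e^{-N}U(y).
\]
On the other hand, $|h_0(\ii y)|=(y/N)^b|e^{-\ii Ty}+w(y)|$. If $|y-L_1|\le1/T$, then $\cos Ty>0$. Otherwise $|1-w(y)|\ge\max(1,w(y))/(2TL_1)$. In both cases $|h_0(\ii y)|\ge U(y)/(2TL_1)$. Hence $|h/h_0-1|<1$ on $\ii[N,\infty)$.

The function $1+w(y)e^{\ii Ty}$ has positive real part for $y\le L_1$, and $e^{-\ii Ty}+w(y)$ has positive real part for $y\ge L_1$. So $\arg h$ changes by at most $TL_1+O(1)$ along any segment of $\ii[N,\infty)$.

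\emph{Step 4: counting zeros.}
For our $h$, the number $D$ of Theorem \ref{Thm-PS} is $O(\Lambda_N)$. Choose $y_0\in[N,N+1]$ such that $h$ has no zero on $\Im\lambda=y_0$. The strip $|\Im\lambda|\le y_0$ contains at most $N^2/\pi+O(\Lambda_N)$ zeros.

One of the functions $\Re h(x+\ii y_0)$ and $\Im h(x+\ii y_0)$ of the real variable $x$ is not identically zero. By Theorem \ref{Thm-PS} it has fewer than $D$ real zeros. Therefore $\arg h$ changes by at most $\pi D$ along any segment of this line. Along a large quarter circle in the right half-plane it changes by $O(N)$. By Step 3 and the argument principle, the quadrant $\Re\lambda\ge0$, $\Im\lambda\ge y_0$ contains $O(TL_1+\Lambda_N)$ zeros, and so does its conjugate. The total in $\Re\lambda\ge0$ is at most
\[
N^2/\pi+O(N^{1+\theta-\delta}+\Lambda_N)\le N^{1+\theta}/3
\]
for large $N$. Finally, let $\delta\to0$ sufficiently slowly as $N\to\infty$.
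\qed

\section{Growth of the second moment--General cases}

\begin{definition}
Equation \eqref{sdde} is \emph{subexponential} if $\tr M(t)=O(e^{st})$ for every $s>0$ and every initial function $\phi$. Its \emph{growth exponent} is
\[
\gamma=\sup_\phi\ \limsup_{t\to\infty}\frac{\log(1+\tr M(t))}{\log t}.
\]
Let $\gamma(N)$ be the supremum of $\gamma$ over all subexponential equations of dimension $N$, with any number $K$ of Wiener processes. Let $\gamma_{\rm add}(N)$ be the supremum over those with additive noise.
\end{definition}

\begin{theorem}\label{Thm-main}
The number $\gamma(N)$ is finite for every $N$. Moreover:
\begin{enumerate}
\item[\textnormal{(i)}] $\gamma_{\rm add}(N)\sim2\Lambda_N$ as $N\to\infty$. The same holds if only $K=1$ is allowed.
\item[\textnormal{(ii)}] $(2-o(1))\Lambda_N\le\gamma(N)\le(4+o(1))\Lambda_N$.
\item[\textnormal{(iii)}] Over subexponential equations with $\alpha_0\le0$, the supremum of $\gamma$ is $o(\Lambda_N)$. Over those with $\alpha_0<0$, it equals $2N-1$.
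\end{enumerate}
\end{theorem}

Two lemmas connect this theorem with Section 3. The first rests on a bound for the number of unstable modes that can be hidden. Put
\[
\kappa_\theta(N)=\max_{1\le n\le N}\frac{m_\theta(n)}n .
\]
By Theorem \ref{Thm-mult} (i), $N\kappa_\theta(N)\le(\sqrt\theta+o(1))\Lambda_N$.

\begin{lemma}\label{Lem-pole}
Let $F$ be a real factor of degree $n$ of $\det(\lambda I-A-zB)$, and let $f\in\cP_n$. If $f^\flat/F^\flat$ has no pole in $\Re\lambda>0$, then its poles on the imaginary axis have order at most $\kappa n$, where $\kappa=\kappa_1(N)$. If $\alpha_0\le0$, one may take $\kappa=\kappa_\theta(N)$ for any $\theta>0$. If $\alpha_0<0$, one may take $\kappa=0$.
\end{lemma}

\Proof
After cancelling common factors, we may assume that $f\ne0$ and $F$ are coprime. Let $q(\lambda)$ be the polynomial whose zeros are those of $F^\flat$ in $\Re\lambda>0$. It divides both $F^\flat$ and $f^\flat$. Hence $g\mapsto g^\flat\bmod q$ maps $\C[\lambda,z]/(F,f)$ onto $\C[\lambda]/(q)$. B\'ezout's theorem gives $\deg q\le n^2$, so the imaginary zeros of $F^\flat$ have multiplicity at most $m_1(n)$. If $\alpha_0\le0$, then $\deg q=0$. If $\alpha_0<0$, there are no imaginary zeros.
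\qed

The second lemma shows that order $N^2$ modes can be hidden without increasing the dimension.

\begin{lemma}\label{Lem-real}
Let $F$ be real and retarded of degree $N$. Suppose that $F^\flat$ vanishes at $0$ to order at least $m\ge2$ and has at most $\binom N2$ zeros in $\Re\lambda\ge0$. Then there are real $N\times N$ matrices $A,B$ and $\mu\in\R^N$ such that the only pole of $\Delta(\lambda)^{-1}\mu$ in $\Re\lambda\ge0$ is $0$, and its order is $m-1$ or $m$.
\end{lemma}

\Proof
We use the following fact twice.
\begin{enumerate}
\item[$(*)$] In any quotient algebra of $\R[\lambda,z]$, the images of $\cP_0\subset\cP_1\subset\cdots$ increase strictly until they fill the algebra.
\end{enumerate}
Indeed, an image equal to the next one is an ideal containing $1$.

Choose $\delta>0$ such that $F^\flat$ has no zero in $-\delta\le\Re\lambda<0$. Let $n$ be its number of zeros in the half-plane $\mathbb H=\{\Re\lambda>-\delta\}$. Then $m\le n\le\binom N2=\dim\cP_{N-2}$. By Rouch\'e's theorem, small perturbations of $F$ in $\cP_N$ do not change $n$. Call a real polynomial $q(\lambda)$ \emph{free} if $f\mapsto f^\flat\bmod q$ maps $\cP_{N-2}$ onto $\R[\lambda]/(q)$. By Section 2, $\lambda^m$ is free.

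\emph{Step 1: irreducibility.}
Choose $f\in\cP_{N-2}$ such that $F_*=z^N+\lambda^{N-1}+f$ satisfies $\lambda^m\mid F_*^\flat$. Give $\lambda$ weight $N$ and $z$ weight $N-1$. The part of $F_*$ of highest weight is the irreducible polynomial $z^N+\lambda^{N-1}$, so $F_*$ is irreducible over $\C$. Reducible ternary forms of degree $N$ form an algebraic set. Hence, after adding a small multiple of $F_*$, we may assume that $F$ is irreducible over $\C$. This property survives further small perturbations.

\emph{Step 2: general position of the zeros in $\mathbb H$.}
Starting from $q=\lambda^m$, suppose that $q$ is free, divides $F^\flat$, has all its zeros in $\mathbb H$, and has degree less than $n$. Then $F^\flat/q$ has a zero $\zeta\in\mathbb H$. Let $q_\zeta$ be the minimal polynomial of $\zeta$ over $\R$. By $(*)$, the remainder map from $\cP_N$ to $\R[\lambda]/(qq_\zeta)$ is onto. Its kernel contains $F$, and varies continuously when $\zeta$ is replaced by a nearby point $\zeta'$, taken real if $\zeta$ is real. So a small perturbation of $F$ makes $F^\flat$ divisible by $qq_{\zeta'}$.

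We choose $\zeta'$, with $q(\zeta')\ne0$, so that $qq_{\zeta'}$ is free. The space
\[
\{f^\flat/q:\ f\in\cP_{N-2},\ q\mid f^\flat\}
\]
has dimension $\binom N2-\deg q\ge\deg q_\zeta$. If $\zeta$ is real, take a point $\zeta'$ where some member of this space is nonzero. Otherwise take two independent members and a point $\zeta'$ where their quotient is finite and nonreal. In both cases $\zeta'$ can be arbitrarily close to $\zeta$, and the space maps onto $\R[\lambda]/(q_{\zeta'})$, as required.

After finitely many steps, the zeros of $F^\flat$ in $\mathbb H$ are exactly those of a free polynomial. They consist of $0$, with multiplicity $m$, and $n-m$ simple zeros.

\emph{Step 3: a set of $\binom N2$ points.}
Let $Z$ consist of the points $(\zeta,e^{-\zeta})$ for these simple zeros $\zeta$. Add $(0,1)$ if this is needed to make $\binom N2-|Z|$ even. Then $Z$ is invariant under conjugation, lies on the curve $F=0$, and imposes independent conditions on $\cP_{N-2}$.

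If $|Z|<\binom N2$, two independent polynomials $f_1,f_2\in\cP_{N-2}$ vanish on $Z$. Since $F$ is irreducible of degree $N$, the quotient $f_1/f_2$ is nonconstant on the curve. Add to $Z$ a point of the curve where $f_2\ne0$ and $f_1/f_2$ is nonreal, together with its conjugate. This adds two independent real conditions. Repeating, we reach $|Z|=\binom N2$, and then no nonzero element of $\cP_{N-2}$ vanishes on $Z$.

\emph{Step 4: the matrices.}
Let $V\subset\cP_{N-1}$ and $V'\subset\cP_N$ be the subspaces of polynomials vanishing on $Z$. Their dimensions are $N$ and $2N+1$. If $v\in V$ and $zv\in V$, then $\deg v\le N-2$, so $v=0$. Also $F\notin V+zV$, because $F$ contains $\lambda^N$. Therefore
\[
V'=V\oplus zV\oplus\R F .
\]
Let $\mathbf v$ be a column formed by a basis of $V$. Since $\lambda V\subset V'$, there are real $A,B,\mu$ with $\lambda\mathbf v=A\mathbf v+zB\mathbf v+F\mu$. Thus
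\[
\Delta(\lambda)^{-1}\mu=\mathbf v^\flat(\lambda)/F^\flat(\lambda),
\]
and all the simple zeros of $F^\flat$ in $\mathbb H$ cancel.

Finally, consider the quotient of $\R[\lambda,z]$ by the ideal $\{f:f|_Z=0,\ \lambda^2\mid f^\flat\}$. Its dimension exceeds $|Z|=\dim\cP_{N-2}$. By $(*)$, the space $\cP_{N-1}=\cP_{N-2}\oplus V$ has a larger image in it than $\cP_{N-2}$. So for some $v\in V$, the function $v^\flat$ vanishes at $0$ to order at most one.
\qed

\subsection{Additive noise}

\noindent\textit{Proof of Theorem \ref{Thm-main} (i).}
For additive noise, It\^o's isometry gives
\begin{equation}\label{Madd}
\tr M(t)=\sum_k\int_0^t|X(u)\mu^k|^2du .
\end{equation}
If the equation is subexponential, then $\Delta^{-1}\mu^k$ has no pole in $\Re\lambda>0$. Cramer's rule, Lemma \ref{Lem-pole} and \eqref{res} give $\gamma\le2N\kappa_1(N)\le(2+o(1))\Lambda_N$.

Conversely, take the function of Theorem \ref{Thm-mult} (ii) with $\theta=1$. Since $N^2/3\le\binom N2$, Lemma \ref{Lem-real} applies. Let $m'\ge(1-o(1))\Lambda_N$ be the order of the resulting pole. By \eqref{res}, $X(t)\mu$ is a polynomial of degree $m'-1$ plus an exponentially small term. Hence the equation $dx=[Ax(t)+Bx(t-1)]dt+\mu\,dW$ has $\tr M(t)\sim ct^{2m'-1}$.
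\qed

In these examples $\det(\lambda I-A-zB)$ is a constant multiple of the irreducible denominator $F$. So $A$ and $B$ have no nontrivial common invariant subspace, and the unstable modes are not confined to a subsystem without noise.

\subsection{General noise}

\noindent\textit{Proof of Theorem \ref{Thm-main} (ii) and (iii).}
Let \eqref{sdde} be subexponential, and let $\kappa$ be as in Lemma \ref{Lem-pole}. We show that
\begin{equation}\label{goal}
\tr M(t)\le Ct^{2N-1+4\kappa N},\qquad t\ge1 .
\end{equation}
Constants in this proof may depend on the equation and on $\phi$.

\emph{Step 1: a series for $\tr M$.}
Put
\[
g_k(t)=\mu^k+\sigma^kx_\phi(t)+\eta^kx_\phi(t-1),\qquad G_k(t)=\sigma^kX(t)+\eta^kX(t-1),
\]
and let $\Sigma^k(t)$ be the coefficient of $dW_k$ in \eqref{sdde}. Variation of constants gives
\begin{align*}
x(t)&=x_\phi(t)+\sum_l\int_0^tX(t-u)\Sigma^l(u)\,dW_l(u),\\
\Sigma^k(t)&=g_k(t)+\sum_l\int_0^tG_k(t-u)\Sigma^l(u)\,dW_l(u).
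\end{align*}
By It\^o's isometry, $\sum_kE[\Sigma^k(\Sigma^k)^{\mathsf T}]$ solves a linear Volterra equation with locally bounded kernel. Its Neumann series yields
\begin{equation}\label{series}
\tr M(t)=\sum_{n\ge0}\ \sum_{k_1,\dots,k_n,k}\int\big|X(t_0)G_{k_1}(t_1)\cdots G_{k_n}(t_n)\,g_k\big(t-{\textstyle\sum_i}t_i\big)\big|^2,
\end{equation}
where the integral is over $t_0,\dots,t_n\ge0$ with $\sum_it_i\le t$.

For a family $f=(f_k)$ of functions, write $[f]_s^2=\sum_k\int_0^\infty e^{-st}|f_k(t)|^2dt$. In a product of families, such as $G^n$, each factor has its own index and time variable, and $[\,\cdot\,]_s$ refers to the product measure. Thus $[f_1f_2]_s\le[f_1]_s[f_2]_s$. By \eqref{series} and the hypothesis,
\begin{equation}\label{finite}
\sum_n[XG^ng]_s^2<\infty\qquad\text{for all }s>0\text{ and all }\phi .
\end{equation}

Since $X(0+)=I$, we have $[Xv]_s\ge c_s|v|$ for $v\in\R^N$. Hence $[g]_s<\infty$. Comparing $\phi(u)=X(1+u)v$ with $\phi=0$ gives $[G]_s<\infty$.

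Let $V$ be the span of the vectors $\mu^k$ and the ranges of all $\sigma^k$ and $\eta^k$. The vectors $v$ with $\sum_n[XG^nv]_s^2<\infty$ form a subspace. By \eqref{finite} and the continuity of $g_k$, this subspace contains $g_k(0)=\mu^k+\sigma^k\phi(0)+\eta^k\phi(-1)$ for every $\phi$. So it contains $V$, and
\begin{equation}\label{onV}
[Xv]_s<\infty,\qquad\sum_n[G^nv]_s^2<\infty\qquad(v\in V,\ s>0).
\end{equation}

All $g_k(t)$ and the ranges of all $G_k(t)$ lie in $V$. If $V=0$, then $M=0$. Otherwise choose a maximal chain $0=V_0\subsetneq\dots\subsetneq V_r=V$ of subspaces invariant under all $G_k(t)$, and put $V_{r+1}=\R^N$. Let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, and let $G^{ij}=\Pi_iG\Pi_j$. Then $G^{ij}=0$ for $i>j$.

\emph{Step 2: poles of the blocks.}
Work over the field $\mathbb F=\R(z)$. Let $U_j$ be the smallest subspace of $\mathbb F^N$ that contains $V_j$ and is invariant under $A+zB$. The Laplace transform of $G_k$ is
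\[
\widehat G_k=(\sigma^k+z\eta^k)(\lambda I-A-zB)^{-1}
\]
at $z=e^{-\lambda}$. The functions $\lambda$ and $e^{-\lambda}$ are algebraically independent. Expanding in powers of $1/\lambda$, we therefore deduce from the invariance of $V_j$ that $(\sigma^k+z\eta^k)U_j\subset\mathbb FV_j$.

Let $F_j$ be the characteristic polynomial of $A+zB$ on $U_j/U_{j-1}$. Then $F_1\cdots F_{r+1}=\det(\lambda I-A-zB)$. By Gauss's lemma, $F_j\in\R[\lambda,z]$. Its degree $N_j$ satisfies $\sum_jN_j=N$. Write $N_{i,j}=N_i+\dots+N_j$.

For $i\le j$, the block $\widehat G^{ij}_k$ factors through $U_j/U_{i-1}$. Hence $F_i\cdots F_j\widehat G_k^{ij}$ is polynomial in $\lambda$. Its reduced denominators depend only on $z$ and divide $\det(\lambda I-A-zB)$, so they are constant. By Cramer's rule its entries have total degree at most $N_{i,j}$. In the same way, $F_1\cdots F_j(\lambda I-A-zB)^{-1}\Pi_j$ has entries in $\cP_{N_{1,j}}$.

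By Step 1, the transforms of $G^{ij}$, and of $X\Pi_j$ for $j\le r$, have no poles in $\Re\lambda>0$. Lemma \ref{Lem-pole} and \eqref{res} now give, for $0<s\le1$,
\begin{equation}\label{off}
[G^{ij}]_s\le Cs^{-\kappa N_{i,j}},\qquad[X\Pi_j]_s\le Cs^{-\kappa N_{1,j}}\quad(j\le r).
\end{equation}
They also give $|G_k^{ij}(t)|\le C(1+t)^{\kappa N_{i,j}}$. Together with \eqref{xphi}, this implies
\begin{equation}\label{gest}
|\Pi_ig_k(t)|\le C(1+t)^{\kappa N_{i,r+1}} .
\end{equation}

\emph{Step 3: the diagonal blocks.}
We claim that, for $j\le r$,
\begin{equation}\label{diag}
[(G^{jj})^n]_s\le Ce^{-csn},\qquad 0<s\le1,\ n\ge0 .
\end{equation}
Assume $G^{jj}\not\equiv0$. On symmetric operators $Y$ of $V_j\ominus V_{j-1}$ define
\[
\Phi_sY=\sum_k\int_0^\infty e^{-st}G^{jj}_k(t)\,Y\,G_k^{jj}(t)^{\mathsf T}dt .
\]
Then $\tr\Phi_s^nI=[(G^{jj})^n]_s^2$. Since $(G^{jj})^n=\Pi_jG^n\Pi_j$, the series $Y_s=\sum_n\Phi_s^nI$ converges by \eqref{onV}, and $\Phi_sY_s\le Y_s$.

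By maximality of the chain, the operators $G_k^{jj}(t)$ have no nontrivial common invariant subspace. They are right-continuous in $t$. So for $Y\ge0$, $Y\ne0$, the ranges of the partial sums of $\sum_n\Phi_1^nY$ increase strictly until they fill the space. By compactness, $\sum_{n<N}\Phi_1^nY\ge c|Y|I$ for all $Y\ge0$. As $\Phi_1^nY_s\le\Phi_s^nY_s\le Y_s$, we obtain
\[
c|Y_s|I\le Y_s\le|Y_s|I,\qquad0<s\le1 .
\]
The ranges of the $G_k^{jj}(t)$ span the space, and $e^{-st}-e^{-2st}\ge ste^{-2t}$. Hence $(\Phi_s-\Phi_{2s})Y_s\ge csY_s$. It follows that $\Phi_{2s}Y_s\le e^{-cs}Y_s$ and $\Phi_{2s}^nI\le Ce^{-csn}I$, which proves \eqref{diag}.

\emph{Step 4: summation.}
Let $t\ge1$ and $s=1/t$. On the domain of integration in \eqref{series}, $1\le e\cdot e^{-s\sum t_i}$. Expand the product there as
\[
\sum_{1\le j_0\le\dots\le j_n\le r}(X\Pi_{j_0})\,G^{j_0j_1}\cdots G^{j_{n-1}j_n}\,(\Pi_{j_n}g).
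\]
There are at most $(n+2)^{N-1}$ terms. Each has at most $N-1$ off-diagonal factors and at most $N$ runs of diagonal factors. Consider the index intervals $[1,j_0]$, $[j_n,r+1]$, and $[j_{l-1},j_l]$ for $j_{l-1}<j_l$. They cover each index at most twice. By Minkowski's inequality and \eqref{off}--\eqref{diag},
\[
\tr M(t)\le C\sum_{n\ge0}\big((n+2)^{N-1}e^{-cn/t}\,t^{2\kappa N}\big)^2\le Ct^{2N-1+4\kappa N}.
\]

This is \eqref{goal}, and it shows that $\gamma(N)<\infty$. The choice $\kappa=\kappa_1(N)$ gives the upper bound in (ii), and the lower bound follows from (i). If $\alpha_0\le0$, we may take $\kappa=\kappa_\theta(N)$ with $\theta$ arbitrarily small, so the supremum is $o(\Lambda_N)$. If $\alpha_0<0$, then $\kappa=0$ and $\gamma\le2N-1$.

For equality, let $S$ be the nilpotent Jordan block of size $N$, with cyclic vector $v$, and consider
\[
dx=(S-\tfrac12I)x\,dt+x\,dW_1+v\,dW_2 .
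\]
Here $\alpha_0=-1/2$, and $Y=E[xx^{\mathsf T}]$ solves $Y'=SY+YS^{\mathsf T}+vv^{\mathsf T}$. The equation is subexponential, and for $\phi=0$ we have $\tr M(t)=\int_0^t|e^{uS}v|^2du\sim ct^{2N-1}$.
\qed

\section{Application to $2$-dimensional equations}

In dimension two the additive problem has an exact answer. It is attained by an equation with decoupled noise, the type studied in \cite[Section 4]{WLL}. Without delay the corresponding exponent is $3$.

\begin{proposition}
We have $\gamma_{\rm add}(2)=9$. This value is attained by
\[
dx=\frac12\left[\begin{pmatrix}11&-3\\15&-1\end{pmatrix}x(t)+\begin{pmatrix}7&3\\3&1\end{pmatrix}x(t-1)\right]dt+\begin{pmatrix}dW_1\\dW_2\end{pmatrix}.
\]
\end{proposition}

\Proof
For $N=2$, Theorem \ref{Thm-PS} bounds every multiplicity by $5$. So \eqref{res} and \eqref{Madd} give $\gamma_{\rm add}(2)\le9$. In the example,
\[
\det\Delta(\lambda)=P_0(\lambda)-(4\lambda+8)e^{-\lambda}-\tfrac12e^{-2\lambda}=\tfrac1{30}\lambda^5+O(\lambda^6),
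\]
where $P_0=(\lambda-\frac52)^2+\frac94$. By Theorem \ref{Thm-PS} there are at most five real zeros, and at most six zeros in $|\Im\lambda|\le3$. Nonreal zeros come in pairs, so $0$ is the only zero in this strip.

Let $\lambda=x+\ii y$ with $x\ge0$ and $|y|\ge3$. Then $\partial_x\log|P_0|\ge-4/9$ and $\partial_x\log|4\lambda+8|\le1/6$. Hence $(|4\lambda+8|e^{-x}+\frac12e^{-2x})/|P_0|$ decreases in $x$. At $x=0$ it is less than $1$, since
\[
|P_0|^2-\big(|4\lambda+8|+\tfrac12\big)^2=y^4-8y^2+8-4\sqrt{y^2+4}\ge\big(\sqrt{y^2+4}-2\big)^2>0 .
\]
Thus $0$ is the only zero in $\Re\lambda\ge0$. As $\Delta(0)\ne0$, the matrix $\Delta^{-1}$ has a pole of order $5$ there, and $\tr M(t)\sim ct^9$.
\qed

We have found the sharp asymptotic exponent for additive noise, and its order for general noise. The factor $2$ between the bounds of Theorem \ref{Thm-main} (ii) comes from counting a factor $F_j$ once on entering its block and once on leaving it. We do not know whether multiplicative noise can exploit this to make $\gamma(N)$ asymptotically larger than $\gamma_{\rm add}(N)$.

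\appendix

\section{Proof of Lemma \ref{Lem-omega}}

Put $\ell=\tau\log N$, $\chi(0)=\ell$, and $\chi(n)=-\log|n|$ for integers $n\ne0$. For $J\sim aN$ and $v\in\R^{J+1}$, let
\[
\cE(v)=\sum_{i,j=0}^J\chi(i-j)v_iv_j .
\]
Let $p=p^J$ minimize $\cE$ over probability vectors, and put $E_J=\cE(p^J)$.

\emph{Step 1: the energy.}
Let $\mathcal I(\nu)=-\iint\log|s-t|\,d\nu(s)d\nu(t)$. We use two facts from \cite[Chapter I]{ST}. First, $\mathcal I\ge0$ on compactly supported signed measures of mass zero whose total variation has finite energy. Second, the arcsine law $\nu_0$ of $[0,J+1]$ has the constant potential $I_J=-\log\frac{J+1}4$ on that interval.

Let $\bar v$ be the measure with density $v_j$ on $[j,j+1]$. For $n\ne0$, the mean of $-\log|n+s-t|$ over $s,t\in[0,1]$ is $\chi(n)+O(n^{-2})$. Hence
\begin{equation}\label{energy}
\cE(v)=\mathcal I(\bar v)+(\ell+O(1))|v|^2 .
\end{equation}
In particular, $\cE(v)\ge(\ell-C)|v|^2$ when $\sum v_j=0$. So $p$ is unique, and $p_j=p_{J-j}$. For a probability vector $v$ we have $\mathcal I(\bar v)=I_J+\mathcal I(\bar v-\nu_0)\ge I_J$.

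Take $v_j=\nu_0([j,j+1])$, so that $|v|^2=O(N^{-1}\log N)$. The restriction of $\bar v-\nu_0$ to $[j,j+1]$ has mass zero, and its density at $j+s$ is bounded by $Cv_j/\sqrt{s(1-s)}$. The mutual energy of the $i$th and $j$th restrictions is therefore at most $Cv_iv_j/(1+(i-j)^2)$. Thus $\mathcal I(\bar v-\nu_0)\le C|v|^2$, and
\[
I_J+(\ell-C)|p|^2\le E_J\le I_J+(\ell+C)|v|^2 .
\]
This gives
\begin{equation}\label{EJ}
E_J=I_J+O(N^{-1}\log^2N),\qquad|p|^2=O(N^{-1}\log N).
\end{equation}

\emph{Step 2: the potential.}
By minimality, $U(j)=\sum_i\chi(j-i)p_i\ge E_J$ for $0\le j\le J$, with equality where $p_j>0$. For large $N$ the function $\chi$ is strictly decreasing and strictly convex on $\{0,1,2,\dots\}$. So $U$ is strictly convex between consecutive points of the support of $p$, and it decreases strictly away from the convex hull of the support. Hence $p_j=0$ would force $U(j)<E_J$. We conclude that
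\begin{equation}\label{const}
p_j>0,\qquad U(j)=E_J\qquad(0\le j\le J).
\end{equation}
The second differences $\chi(n+1)-2\chi(n)+\chi(n-1)$ are positive for $n\ne0$, and they sum to zero over $\mathbb Z$. Extend $p$ by zero and take second differences in \eqref{const}. For $0<j<J$, this expresses $p_j$ as a mean of the other values, with positive weights. The maximum of $p$ is therefore $p_0=p_J$.

\emph{Step 3: the charge at the end.}
By \eqref{const}, $\cE(v)=E_J+\cE(v-p^J)$ whenever $\sum v_j=1$. So $p^J$ minimizes $\cE$ among all such signed vectors. Applying this for both $J$ and $J-1$, we get
\[
E_{J-1}-E_J=\cE(p^J-p^{J-1})=\min\Big\{\cE(v):\ \sum_jv_j=0,\ v_J=p^J_0\Big\}.
\]
For an upper bound, spread the mass $-p_0^J$ evenly over the $\lceil\ell\rceil$ points preceding $J$. For a lower bound, use \eqref{energy}. This gives
\begin{align*}
(\ell-C)\big[(p_0^J)^2+(p^J_0-p_0^{J-1})^2\big]&\le E_{J-1}-E_J\\
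&\le(\ell+1+2\log\lceil\ell\rceil)(p_0^J)^2 .
\end{align*}
Put $y_J=J\ell(p_0^J)^2$. Uniformly for $aN-\sqrt N\le J\le aN$, it follows that
\[
E_{J-1}-E_J=(1+o(1))\,y_J/J,\qquad y_J/y_{J-1}=1+o(1).
\]
By \eqref{EJ}, the sum of $E_{J-1}-E_J$ over this range is $(1+o(1))\sum1/J$. So a weighted mean of the $y_J$ is $1+o(1)$. Since consecutive ratios tend to $1$, some $J$ in the range has $y_J=1+o(1)$. Fix this $J$.

\emph{Step 4: the polynomial.}
Let $\tilde d_j=Jp_j/p_0$, and put
\[
d_j=\Big\lfloor\sum_{i\le j}\tilde d_i\Big\rfloor-\Big\lfloor\sum_{i<j}\tilde d_i\Big\rfloor,\qquad\log\omega_0=JE_J/p_0 .
\]
Then $0\le d_j\le d_0=J$ and $\deg\omega=\lfloor J/p_0\rfloor\sim J\sqrt{J\ell}$. Together with \eqref{EJ}, this proves (i).

The partial sums of $d_j-\tilde d_j$ are bounded by $1$. Summation by parts and \eqref{const} give
\begin{equation}\label{round}
\log\omega_0-\sum_i\chi(j-i)d_i=O(\log N),\qquad0\le j\le J .
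\end{equation}
If $|t-j|=s\eps$ with $s\in\{1,2\}$, then $\log|t-i|=-\chi(j-i)+O(\eps/|i-j|)$ for $i\ne j$. Hence
\[
\log|\omega(t)|=d_j\log s+O(\log N+\eps N\log N),
\]
which proves (ii).

For (iii), let $t=j+\xi+\ii y$ with $0\le j<J$, $0\le\xi\le1$ and $|y|\le\rho$. Then
\[
\log|t-i|+(1-\xi)\chi(j-i)+\xi\chi(j+1-i)\le\frac{C_\rho\,\ell}{1+(i-j)^2}.
\]
This is clear for $|i-j|\le2$, and follows from Taylor's formula otherwise. Multiply by $d_i$, sum over $i$, and use \eqref{round}. We obtain
\[
\log|\omega(t)|\le C_\rho\,\ell\,w_j+O(\log N),\qquad w_j=\sum_i\frac{d_i}{1+(i-j)^2}.
\]
By (i) and Young's inequality, $\sum_jw_j^2=O(N^2\log^2N)$. The interval $[1,N^\delta]$ contains at least $cN^\delta$ disjoint intervals of length $2\rho+4$. On one of them, $w_j=O(N^{1-\delta/2}\log N)$ for all $j$. Let $T$ be an integer nearest to its midpoint.
\qed

\section{Proof of Lemma \ref{Lem-coef}}

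Throughout, $\lambda=x+\ii y$.

\emph{Step 1: a bounded function.}
Let $\zeta_1,\dots,\zeta_n$ be the zeros of $h$ in $x>0$, and put
\[
h_1(\lambda)=h(\lambda)\prod_{l=1}^n\frac{\lambda+\bar\zeta_l}{\lambda-\zeta_l},\qquad f=\frac{h_1'}{h_1}.
\]
The function $h_1$ is entire and has no zero in $x>0$. For $a>0$, the function
\[
e^{-N\lambda}\,\overline{h_1(a-\bar\lambda)}\big/h_1(a+\lambda)
\]
is holomorphic and bounded in $x\ge0$, and has modulus one on $x=0$. So its modulus is at most one. Differentiating in $x$ at $x=0$ gives $\Re f(a+\ii y)\ge-N/2$. Hence
\[
|f+N|\ge\max(|f|,N/2)\qquad(x>0).
\]

Let $S=h/P_0$. Then $S'/S=f-f_0$, where $f_0=\sum_{l=1}^\nu\pm(\lambda-q_l)^{-1}$. Here the $\nu=N+2n$ points $q_l$ are the zeros of $P_0$, the $\zeta_l$ and the $-\bar\zeta_l$. Put
\[
\tilde q_l=-1-|\Re q_l|+\ii\Im q_l,\qquad\beta=\prod_{l=1}^\nu\frac{\lambda-q_l}{\lambda-\tilde q_l},\qquad\Theta=\beta\,\frac{f-f_0}{f+N}.
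\]
In $x>0$ we have $|\beta|\le1$ and $|\beta f_0|\le\nu$. So $\Theta$ is holomorphic there, and $|\Theta|\le3\nu$. For large $x$ we have $S'/S=O(e^{-x})$ uniformly in $y$. Thus $e^\lambda\Theta$ is bounded, and the Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{Theta}
|\Theta(\lambda)|\le3\nu e^{-x}.
\end{equation}

\emph{Step 2: good horizontal rays.}
Call $y\in[0,2\pi L)$ \emph{good} if $\sum_l|y-\Im q_l|^{-1}\le1/8$. The points within distance $1$ of some $\Im q_l$ have measure at most $2\nu$. Over the remaining points, the integral of the sum is $O(\nu\log L)$. So the points that are not good have measure $O(\nu\log L)=o(L)$.

For $x\ge0$ we have $|\lambda-\tilde q_l|\le|\lambda-q_l|+2x+1$. If $y$ is good, it follows that $|1/\beta|\le e^{(2x+1)/8}\le2e^{x/4}$. Also $|f_0|\le1$. Then \eqref{Theta} gives
\[
|S'/S|\le6\nu e^{-3x/4}\big(|S'/S|+N+1\big).
\]
For $x\ge x_0=4\log L$ and large $N$, this implies $|S'/S|\le12\nu(N+1)e^{-3x/4}$. Integrate from $x_0$ to $+\infty$, where $S\to1$. The integral is at most $16\nu(N+1)L^{-3}\le1$. Therefore
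\begin{equation}\label{good}
|h(x_0+\ii y)|\le e\,|P_0(x_0+\ii y)|\le e\,7^N\|P_0\|_L\qquad(y\text{ good}).
\end{equation}

\emph{Step 3: interpolation.}
Call $\xi\in[0,2\pi)$ \emph{admissible} if at least half of the points $\xi+2\pi l$, $0\le l<L$, are good. The inadmissible $\xi$ have measure $o(1)$.

For admissible $\xi$, choose $N+1$ of these good points at mutual distances at least $L/N$. At the corresponding points $x_0+\ii y$, the function $h$ agrees with the polynomial $F(\cdot,z)$, where $z=e^{-x_0-\ii\xi}$. Lagrange's formula and \eqref{good} give
\[
\|F(\cdot,z)\|_L\le e\,7^N\|P_0\|_L\sum_{i=0}^N\frac{(8L)^N}{(L/N)^N\,i!\,(N-i)!}\le C^N\|P_0\|_L .
\]
Next choose $N+1$ admissible values $\xi\in[0,\pi]$ at mutual distances at least $1/N$. The same estimate for Lagrange's formula, now in the variable $e^{x_0}z$, extends the bound to the whole circle $|z|=e^{-x_0}$, with a larger absolute constant $C$. Cauchy's estimate finally gives
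\[
\|P_j\|_L\le C^Ne^{jx_0}\|P_0\|_L=C^NL^{4j}\|P_0\|_L .
\]
\qed

\end{document}
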